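\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\title{No Protocol Makes Equal Merit Imply Equality: A Dictatorship Theorem for Wage Bargaining Between No-Regret Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When learning algorithms negotiate wages, two groups of identical candidates can end up with different pay. Kamp and Fish showed this for Rubinstein-style bargaining. We ask whether \emph{any} rules of negotiation can prevent it, when the rule maker cannot verify merit or reservation wages. First, we prove a dictatorship theorem. If a protocol can fill marginal jobs with probability $1-\eps$, then at every larger job no-regret learners can settle on an outcome in which one side takes a $1-O(\eps)$ share of the surplus. Such a protocol can guarantee equal pay across groups only by always giving almost everything to one side. Sacrificing efficiency helps very little. If surpluses range from $1$ to $H$, the best share that can be guaranteed to both sides lies between $1/(2+\ln H)$ and $O(\log\log H/\log H)$. Second, we show that the obstruction comes from the standard of external regret. One simple protocol gives nearly equal shares to agents who have no swap regret or who run Follow the Regularized Leader, whatever their initial conditions.
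\end{abstract}

\section{Introduction}

Wages are increasingly set with the help of learning algorithms, and unequal pay is usually traced to unequal inputs such as skills or data. \citet{kampfish} showed that no such difference is needed. In their hiring market all agents have equal merit and an equal chance to propose. Two kinds of inequality still appear at equilibrium: one group of candidates can earn less than another, and firms can capture more of the surplus than candidates. They also showed that Follow the Regularized Leader (FTRL) can learn unequal outcomes, and they studied it because it has no regret.

Those results concern particular bargaining games, so it is natural to hope that better rules would remove the problem. A regulator could change who proposes, impose deadlines or arbitration, require fees, or force agents to consider random offers. It usually cannot observe what a candidate is worth to a firm or what the candidate could earn elsewhere, so it cannot dictate the fair wage. Implementation theory suggests that this need not matter, because a very small loss of efficiency typically suffices to make a desired outcome the only equilibrium \citep{abreusen,abreumatsushima}.

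We show that this hope fails for no-regret learning. The two kinds of inequality found by Kamp and Fish cannot both be removed, whatever the protocol.

Section~\ref{sec:imposs} proves the impossibility. A protocol is any finite game that determines a probability of hiring and a payment between the two parties. If the protocol is nearly efficient, then at \emph{every} job that is not marginal some no-regret outcome gives almost the whole surplus to one side (Theorem~\ref{thm:eff}). For an arbitrary protocol, a corresponding statement holds at \emph{some} job (Theorem~\ref{thm:all}). In both cases
\[
\text{possible pay gap between identical groups}\ \ge\ \text{share of the weaker side}\ -\ o(1).
\]
In a nearly efficient symmetric game, one group can receive almost all of the surplus while an identical group receives almost none.

Section~\ref{sec:possible} describes what remains possible. A protocol with interview fees matches both theorems up to lower-order logarithmic factors. Guaranteeing an exactly equal split at even one job requires losing marginal jobs with probability $\frac32-\sqrt2\approx 8.6\%$, and this constant is sharp. Finally, equal pay, equal shares and efficiency can be approached together if the learning algorithms are restricted as well as the protocol.

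Related work is discussed in Section~\ref{sec:related}, and the proofs are in the appendix.

\section{Related Work}\label{sec:related}

\subsection{Discrimination in Symmetric Markets}
\citet{fishstark} and \citet{kampfish} exhibit discriminatory equilibria among candidates of equal merit, the latter using the threats of \citet{ponsati}. \citet{kampliebman} prove last-iterate convergence of FTRL in the ultimatum game. These papers fix the game, whereas we quantify over all games. Fair division of the surplus is also studied in online bilateral trade \citep{bachoc}, where the learner is an intermediary who posts prices.

\subsection{Implementation}
For exactly efficient protocols, a multiplicity of wages follows from the monotonicity argument of \citet{maskin}. An equilibrium that hires for sure remains an equilibrium when merit rises or the reservation wage falls. That argument is fragile, as the virtual implementation results of \citet{abreusen} and \citet{abreumatsushima} show. Closest to our question, \citet{banerjee} implement every monotonic rule in correlated equilibrium using transfers off the equilibrium path, and thereby cover learners with no swap regret. Our impossibility concerns external regret, and it survives a loss of efficiency. The impossibilities of \citet{myersonsatt} and \citet{hagerty} rest on private information. Ours holds even if the two parties know everything about each other.

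\subsection{Outcomes of No-Regret Learning}
The outcomes of no-regret learning are the coarse correlated equilibria of \citet{moulinvial}. In specific auctions and pricing games they can be much worse than correlated equilibria \citep{feldman,maiti,nisanzerah}, and \citet{hartline} propose a stronger form of regret as a regulatory test for collusion. We know of no earlier result showing that every bargaining protocol has this defect. Our proof uses the linear programming dual of the equilibrium conditions, as in \citet{nadav}. Playing the dual strategies against each other is an idea from dual reduction \citep{myersondual}.

\section{Discriminatory Outcomes in Every Protocol}\label{sec:imposs}

\subsection{The Market Model}

A \emph{job} is a pair $\theta=(v,r)$ with $0\le r<v\le H$. Here $v$ is the candidate's merit, meaning their value to the firm, and $r$ is their reservation wage. The \emph{surplus} is $s=v-r$.

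A \emph{protocol} consists of finite action sets $A$ for the firm and $B$ for the candidate, a hiring probability $q:A\times B\to[0,1]$, and an expected payment $t:A\times B\to\mathbb{R}$ from the firm to the candidate. It does not depend on the job. The payoffs at job $\theta$ are
\[
F=vq-t,\qquad C=t-rq,\qquad\text{so that}\qquad F+C=sq .
\]
We extend these functions linearly to mixed actions and to distributions $\sigma\in\Delta(A\times B)$, whose marginals are $\sigma_A$ and $\sigma_B$.

An action may be a complete plan for a long negotiation. A deal at wage $x$ after $k$ rounds of delay corresponds to $q=\delta^k$ and $t=\delta^kx$. The model therefore includes the discretized games $\mathcal G^{(n)}$ of Kamp and Fish, as well as history-dependent threats, coin tosses, minimum wages, arbitration and fees. We do not require that the agents can walk away.

Two groups of candidates have the same $\theta$ and face the same protocol. The firm sees the group label and bargains repeatedly with each group. If both sides have vanishing average external regret, their empirical play approaches the set of distributions $\sigma$ with
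\[
F(a,\sigma_B)\le F(\sigma)\quad\text{for all }a\in A,\qquad C(\sigma_A,b)\le C(\sigma)\quad\text{for all }b\in B .
\]
We call these coarse correlated equilibria \emph{no-regret outcomes}. They exist at every job, since they include the Nash equilibria.

Conversely, one no-regret algorithm can reach any of them, depending only on its initial convention \citep[cf.][]{monnot}. Fix a sequence of action pairs whose counts stay within a constant of those prescribed by $\sigma$. Regret along this sequence is bounded. Each agent follows the sequence while its regret stays within that bound, and otherwise switches to a standard no-regret algorithm. Identical groups running the same algorithm can therefore differ in pay by the \emph{pay gap}
\[
\Gamma(\theta)=\frac{\max_\sigma C(\sigma)-\min_\sigma C(\sigma)}{s},
\]
where $\sigma$ ranges over the no-regret outcomes at $\theta$.

A no-regret outcome is \emph{voluntary} if $F(\sigma)\ge0$ and $C(\sigma)\ge0$. For $0<\rho\le H$, a protocol is \emph{$(\eps,\rho)$-efficient} if every job with surplus $\rho$ has at least one voluntary no-regret outcome with $q(\sigma)\ge1-\eps$. This asks only that marginal jobs \emph{can} be filled. For example, alternating offers on a wage grid of spacing $\rho$ is $(0,\rho)$-efficient. The parties agree at once on a grid wage in $[r,v]$, and each threatens to insist on its most favorable wage afterwards.

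\subsection{Disparity at Equilibrium}

\begin{theorem}\label{thm:eff}
Let $\eps>0$ and let the protocol be $(\eps,\rho)$-efficient. At every job with surplus $s\ge\rho/\eps^2$ there is a no-regret outcome $\sigma$ with
\[
\max\{F(\sigma),C(\sigma)\}\ \ge\ (1-100\eps)\,s .
\]
\end{theorem}

A protocol in which both sides hold a veto always has an equilibrium in which nobody is hired. Theorem~\ref{thm:eff} is not about such failures to agree. In the outcome it provides, one side collects nearly the full surplus.

The next theorem makes no assumption on the protocol. At some job, one side can take nearly everything that the protocol is able to produce.

\begin{theorem}\label{thm:all}
Let $N\ge2$ be an integer with $H\ge2N^{4N+4}$. For every protocol there are a job with $s\ge1$ and a number $Q\in[0,1]$ such that, at this job,
\begin{enumerate}
\item[(a)] every voluntary no-regret outcome has $q(\sigma)\le Q$, and
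\item[(b)] some no-regret outcome has $\max\{F(\sigma),C(\sigma)\}\ge(Q-100/N)\,s$.
\end{enumerate}
For the largest such $N$ we have $100/N=(400+o(1))\ln\ln H/\ln H$ as $H\to\infty$.
\end{theorem}

Call the game at a job \emph{symmetric} if a bijection between $A$ and $B$ exchanges the two payoffs. A protocol that treats the two sides alike, for instance by tossing a coin for the first proposal, is symmetric at the jobs with $v+r=H$.

\begin{corollary}\label{cor:gap}
Consider a job as in Theorem~\ref{thm:eff} with $\alpha=100\eps$, or the job of Theorem~\ref{thm:all} with $\alpha=100/N$.
\begin{enumerate}
\item[(i)] Some no-regret outcome gives one side at most $\alpha s$.
\item[(ii)] Every no-regret outcome $\sigma$ satisfies $\min\{F(\sigma),C(\sigma)\}/s\le\Gamma(\theta)+\alpha$.
\item[(iii)] In the setting of Theorem~\ref{thm:eff}, if the game is symmetric, then $\Gamma(\theta)\ge1-2\alpha$.
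\end{enumerate}
\end{corollary}

\subsection{Discussion}

Part (ii) is the dictatorship statement. If identical groups are guaranteed nearly equal pay, then one side of the market receives nearly nothing in \emph{every} no-regret outcome. If instead some no-regret outcome splits the full surplus equally, then an identical group can earn almost half the surplus more or less than that.

The proof rests on the following observation. Fix a large job. Each wage $w\in[r,v]$ is the going wage of some marginal job. Play that is stable at the marginal job is nearly stable at the large one, because a deviation can improve the terms only slightly and can raise the hiring probability by at most $\eps$.

Suppose the protocol nevertheless rules out both extreme splits. By duality, each agent then has one fixed deviation, and a weighted sum of the two gains certifies this. We show that the weights can be taken large and not too unequal. This forces each deviation to accept nearly every going wage. But then the two deviations, played against each other, must give each side more than half of the surplus, which is impossible.

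For Theorem~\ref{thm:all}, we measure the largest hiring probability available at each scale of wages. This number lies in $[0,1]$, so it is nearly constant over some long range of scales. On that range the same argument applies.

\section{Equality via Protocol Design and Learning}\label{sec:possible}

\subsection{Equality at the Price of Efficiency}

Consider the following protocol. The firm names a number $z\in[1,H]$, pays the candidate an interview fee $\alpha z$, and makes a take-it-or-leave-it offer. The offer is delivered with probability
\[
p(z)=1-\alpha\ln(H/z).
\]
With a small probability, the candidate instead faces a random offer, as in \citet{bdm}.

\begin{proposition}\label{prop:fee}
Let $H\ge1$, $0<\alpha\le1/(2+\ln H)$ and $\zeta>0$. There is a protocol such that, at every job with $s\ge1$, every no-regret outcome satisfies
\[
|C(\sigma)-\alpha s|\le\zeta\qquad\text{and}\qquad|F(\sigma)-(p(s)-\alpha)s|\le\zeta .
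\]
Each agent also has an action that guarantees it at least $-\zeta$.
\end{proposition}

This protocol has a negligible pay gap. For small $\alpha$ it is nearly efficient and makes the firm a dictator, so that alternative in Corollary~\ref{cor:gap} does occur.

Let $\alpha^*(H)$ be the supremum of the shares that a protocol can guarantee to both sides, in every no-regret outcome of every job with $s\ge1$. Since $p(s)-\alpha\ge\alpha$, Proposition~\ref{prop:fee} and Corollary~\ref{cor:gap}(i) give
\[
\frac1{2+\ln H}\ \le\ \alpha^*(H)\ \le\ (400+o(1))\,\frac{\ln\ln H}{\ln H}.
\]
Taking $H=\eps^{-2}$ and $\alpha=\eps/(2\ln H)$ with $\zeta$ small gives an $(\eps,1)$-efficient protocol. It shows that $100\eps$ in Theorem~\ref{thm:eff} cannot be replaced by $o(\eps/\log(1/\eps))$.

The constants above are not optimized. For an exactly equal split we can determine the constant.

\begin{theorem}\label{thm:const}
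Suppose a protocol is $(\eps,\rho)$-efficient, and that at some job every no-regret outcome has $F=C=s/2$. Then
\[
\eps\ \ge\ \tfrac32-\sqrt2-5\rho/s .
\]
Conversely, for every $\eps>\frac32-\sqrt2$ and all small enough $\rho$, some $(\eps,\rho)$-efficient protocol has $F=C=s/2$ in every no-regret outcome of the job $(H,0)$.
\end{theorem}

\subsection{Equality via FTRL}

Now measure wages so that $H=1$. Let $D\ge2$ be an integer, $\gamma=1/D$ and $\mathcal S=\{0,\gamma,\dots,1\}$. In the \emph{tested ultimatum protocol}, each agent chooses an offer and a limit in $\mathcal S$. A fair coin selects the proposer. With probability $\gamma$, the proposer's offer is replaced by a uniformly random wage in $\mathcal S$. The candidate is hired at the resulting wage if it is at least as good for the responder as the responder's limit.

The random offers make a stubborn limit costly. As Theorem~\ref{thm:eff} predicts, this does not suffice under external regret.

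\begin{example}\label{ex:alt}
Take the job $(1,0)$ and any $w\in\mathcal S\cap[4\gamma,1-8\gamma]$. Let all offers and limits equal $w$ in odd periods and $w+4\gamma$ in even periods. The resulting distribution is a no-regret outcome, and the candidate's payoff is within $3\gamma$ of $w$.
\end{example}

In the example each agent regrets its limit. It recovers the loss as a proposer, because its offers track the moving wage better than any fixed offer could. Two familiar kinds of learner cannot make this trade.

\emph{Swap regret} is the largest gain from replacing each action by some other action according to a fixed map. \emph{FTRL} with learning rate $M$ and a regularizer $\psi$ taking values in $[0,R]$ starts from an arbitrary strategy. It then plays a mixed strategy that maximizes its cumulative past payoff minus $\psi/M$.

\begin{theorem}\label{thm:ftrl}
Suppose the tested ultimatum protocol is played for $T$ periods at any job. Suppose each agent has average external regret at most $\eta$, and either
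\begin{enumerate}
\item[(a)] has average swap regret at most $\eta$, or
\item[(b)] runs FTRL with $1+R(1+\ln T)/M\le\eta T$.
\end{enumerate}
Then each agent's average expected payoff is within $2\gamma+3\eta/\gamma^3$ of $s/2$.
\end{theorem}

For fixed $\gamma$, the Euclidean algorithm of Kamp and Fish with $M=\Theta(1/\sqrt T)$ satisfies these conditions with $\eta=O(\log T/\sqrt T)$, by the usual regret bound \citep{hazan}. This holds for every initial strategy and reference point.

\subsection{Discussion}

Regulating the protocol alone fails if all we know about the agents is that they have no regret. Prescribing FTRL alone also fails, as Kamp and Fish showed. Theorem~\ref{thm:ftrl} shows that the two measures together succeed. In particular, within one class of protocols, equal pay with equal shares is attainable under swap regret and unattainable under external regret. A certificate of low external regret is therefore too weak a standard for wage-setting algorithms.

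Our results have limits. Reservation wages are exogenous and equal across groups, so we do not model the feedback from wages to outside options. The impossibility uses the fact that whatever one party pays, the other receives, so it does not cover fines paid to a third party. The factor $\log\log H$ between our bounds on $\alpha^*(H)$ remains open.

\appendix

\section{Section 3 Proofs}

\subsection{Anchors and Duality}

For a wage $w$ and a radius $\rho>0$, define the convex sets
\begin{align*}
X(w,\rho)&=\{a\in\Delta(A):\ t(a,b)\le wq(a,b)+\rho\ \text{ for all }b\},\\
Y(w,\rho)&=\{b\in\Delta(B):\ t(a,b)\ge wq(a,b)-\rho\ \text{ for all }a\}.
\end{align*}
Call $\sigma$ \emph{$\rho$-anchored at $w$} if $\sigma_A\in X(w,\rho)$, $\sigma_B\in Y(w,\rho)$ and $|t(\sigma)-wq(\sigma)|\le\rho$. Every product $a\otimes b$ with $a\in X(w,\rho)$ and $b\in Y(w,\rho)$ is $\rho$-anchored at $w$.

Let $h(w,\rho)\in[0,1]$ be the maximum of $q(\sigma)$ over such $\sigma$, or $0$ if there are none. It is nondecreasing in $\rho$ and does not depend on the job.

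\begin{lemma}\label{lem:anchor}
A voluntary no-regret outcome $\sigma$ of a job $(v,r)$ is $s$-anchored at every $w\in[r,v]$.
\end{lemma}
\begin{proof}
Both payoffs lie in $[0,s]$. For every $b$,
\[
t(\sigma_A,b)-wq(\sigma_A,b)\le C(\sigma_A,b)\le C(\sigma)\le s .
\]
Likewise $wq(a,\sigma_B)-t(a,\sigma_B)\le F(a,\sigma_B)\le F(\sigma)\le s$ for every $a$. Finally, $-F(\sigma)\le t(\sigma)-wq(\sigma)\le C(\sigma)$.
\end{proof}

Given mixed actions $a^*$ and $b^*$, write the gains from deviating to them as
\[
g_F(\sigma)=F(a^*,\sigma_B)-F(\sigma),\qquad g_C(\sigma)=C(\sigma_A,b^*)-C(\sigma).
\]

\begin{lemma}\label{lem:dual}
Let $L$ be linear, and suppose $L(\sigma)\le\beta$ for every no-regret outcome of a job. Then there are $\lambda,\mu\ge0$ and mixed actions $a^*,b^*$ such that
\[
L(\sigma)\le\beta+\lambda g_F(\sigma)+\mu g_C(\sigma)\qquad\text{for all }\sigma\in\Delta(A\times B).
\]
\end{lemma}
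\begin{proof}
Maximizing $L$ over the no-regret outcomes is a feasible, bounded linear program. Let $\lambda_a,\mu_b\ge0$ be optimal multipliers of the no-regret constraints. Put $\lambda=\sum_a\lambda_a$ and $a^*=(\lambda_a/\lambda)_a$, with $a^*$ arbitrary if $\lambda=0$. Define $\mu$ and $b^*$ in the same way. The claim is strong duality.
\end{proof}

When a job is fixed, we \emph{normalize} it by replacing $t$ with $(t-rq)/s$, each wage $w$ with $(w-r)/s$, and each radius $\rho$ with $\rho/s$. The job becomes $(1,0)$, with $F=q-t$ and $C=t$. The \emph{mirror} exchanges the two agents, replaces $t$ with $q-t$, and replaces $w$ with $1-w$. It exchanges $F$ with $C$ and $X$ with $Y$.

In normalized units, let $\sigma_w$ be $\ell$-anchored at $w\in[0,1]$, with marginals $a_w$ and $b_w$. The definitions give, for any $a^*$ and $b^*$,
\begin{align}
g_F(\sigma_w)&\le(1-w)\bigl(q(a^*,b_w)-q(\sigma_w)\bigr)+2\ell,\label{eq:gF}\\
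g_C(\sigma_w)&\le w\bigl(q(a_w,b^*)-q(\sigma_w)\bigr)+2\ell.\label{eq:gC}
\end{align}

\subsection{The Main Lemma}

\begin{lemma}\label{lem:main}
Fix a job $(v,r)$, $\eps>0$ and $Q\in[0,1]$. Suppose that
\[
h\Bigl(\frac{v+r}2,\frac s{\eps^2}\Bigr)\le Q\qquad\text{and}\qquad h(w,\eps^2s)\ge Q-\eps\quad\text{for all }w\in[r,v].
\]
Then some no-regret outcome of this job has $\max\{F,C\}\ge(Q-100\eps)s$.
\end{lemma}

\begin{proof}
Normalize the job. Since $F+C\ge0$, the claim is trivial if $Q\le100\eps$. So assume $\eps<Q/100$, and put $\ell=\eps^2$. Then $\ell\le\eps/100\le Q/10^4$.

For each $w\in[0,1]$, fix $\sigma_w$ that is $\ell$-anchored at $w$ with $q(\sigma_w)\ge Q-\eps$. Let $X=X(\frac12,\eps^{-2})$ and $Y=Y(\frac12,\eps^{-2})$. Every $a_w$ lies in $X$, every $b_w$ lies in $Y$, and
\begin{equation}\label{eq:cap}
q(a,b)\le Q\qquad\text{for all }a\in X,\ b\in Y .
\end{equation}

Suppose for a contradiction that $F$ and $C$ are both below $Q-100\eps$ in every no-regret outcome. Lemma~\ref{lem:dual} gives $\lambda,\mu,a^*,b^*$ with
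\begin{equation}\label{eq:cert}
F(\sigma)\le Q-100\eps+\lambda g_F(\sigma)+\mu g_C(\sigma)\qquad\text{for all }\sigma .
\end{equation}

\medskip\noindent\textbf{Step 1: $b^*\in Y$.}
Taking $\sigma=a^*\otimes b^*$ in \eqref{eq:cert} gives $F(a^*,b^*)\le Q-100\eps$. Taking $\sigma=a\otimes b^*$ gives $(1+\lambda)F(a,b^*)\le Q-100\eps+\lambda F(a^*,b^*)$. Hence
\begin{equation}\label{eq:bstar}
F(a,b^*)\le Q-100\eps\qquad\text{for all }a .
\end{equation}
In particular $t(a,b^*)\ge q(a,b^*)-1$, so $b^*\in Y$.

\medskip\noindent\textbf{Step 2: a low wage.}
Let $w=50\eps/Q\in(0,\frac12)$. By \eqref{eq:cap},
\[
F(a_w,b^*)\ge(1-w)q(a_w,b^*)-\ell\ge q(a_w,b^*)-50\eps-\ell .
\]
With \eqref{eq:bstar}, this gives $q(a_w,b^*)\le Q-50\eps+\ell$. By \eqref{eq:gC},
\[
g_C(\sigma_w)\le\frac{50\eps}Q(-49\eps+\ell)+2\eps^2\le-\frac{2400\,\eps^2}Q .
\]
Also $F(\sigma_w)\ge(1-w)(Q-\eps)-\ell\ge Q-51.01\eps$. Substituting both bounds in \eqref{eq:cert} gives
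\begin{equation}\label{eq:low}
\lambda g_F(\sigma_w)\ \ge\ 48.99\,\eps+\frac{2400\,\mu\eps^2}Q .
\end{equation}
Since $g_F(\sigma_w)\le2$ by \eqref{eq:gF}, we obtain $\lambda\ge24\eps$.

\medskip\noindent\textbf{Step 3: $a^*\in X$.}
Apply \eqref{eq:cert} to $a\otimes b$, and use $F=q-t$ and $0\le q\le1$. This gives
\begin{equation}\label{eq:t}
\lambda t(a^*,b)\le1+\lambda+(1+\lambda-\mu)\,t(a,b)+\mu\,t(a,b^*).
\end{equation}
Let $K=1+1/\lambda$. Recall that $a_0$, the firm's marginal of $\sigma_0$, satisfies $t(a_0,b)\le\ell\le1$ for all $b$.

If $\mu\le1+\lambda$, then \eqref{eq:t} with $a=a_0$ gives $t(a^*,b)\le2K$ for all $b$.

If $\mu>1+\lambda$, then \eqref{eq:t} at $(a_0,b^*)$ gives $t(a^*,b^*)\le2K$. At $(a^*,b)$ it gives $(\mu-1)t(a^*,b)\le1+\lambda+\mu t(a^*,b^*)$. Both $(1+\lambda)/(\mu-1)$ and $\mu/(\mu-1)$ are at most $K$, so $t(a^*,b)\le K+2K^2$.

In either case $t(a^*,b)\le3K^2$. Since $K\le1+1/(24\eps)\le0.06/\eps$, we have $3K^2\le\eps^{-2}$. Thus $a^*\in X$.

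\medskip\noindent\textbf{Step 4: the weights.}
Now \eqref{eq:gF} and \eqref{eq:cap} give $g_F(\sigma_w)\le\eps+2\ell\le1.02\eps$ for the wage of Step 2. So \eqref{eq:low} yields
\[
\lambda\ge48,\qquad\eps\mu\le\lambda Q/100 .
\]
The hypotheses are invariant under the mirror. Hence there is also an inequality of the form \eqref{eq:cert} with $C(\sigma)$ on the left. Its deviations lie in $X$ and $Y$, and its weights $\lambda'$ on the firm and $\mu'$ on the candidate satisfy
\[
\mu'\ge48,\qquad\eps\lambda'\le\mu'Q/100 .
\]
Take a convex combination of the two inequalities, and call the combined weights $\lambda''$ and $\mu''$. If $\lambda\le\mu$, use the first inequality alone. If instead $\mu'\le\lambda'$, use the second alone. Otherwise $\lambda>\mu$ and $\lambda'<\mu'$, and we choose the combination with $\lambda''=\mu''$, noting that $\lambda''+\mu''\ge48$. Since $\eps<Q/100$, in all three cases
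\begin{equation}\label{eq:weights}
\lambda'',\mu''\ge24,\qquad\eps\mu''\le\lambda''Q/100,\qquad\eps\lambda''\le\mu''Q/100 .
\end{equation}
The combined deviations $\bar a$ and $\bar b$ are mixtures of the earlier ones, so $\bar a\in X$ and $\bar b\in Y$. For every $\sigma$ with $F(\sigma),C(\sigma)\ge0$, the combined inequality implies
\begin{equation}\label{eq:comb}
\lambda''\bigl[F(\bar a,\sigma_B)-F(\sigma)\bigr]+\mu''\bigl[C(\sigma_A,\bar b)-C(\sigma)\bigr]\ \ge\ -Q .
\end{equation}

\medskip\noindent\textbf{Step 5: each side gets more than half.}
Now let $w=\frac34$. Then $C(\sigma_w)\ge0$ and $F(\sigma_w)\ge(Q-\eps)/4-\ell\ge0.247Q$. By \eqref{eq:gC} and \eqref{eq:cap}, the second bracket of \eqref{eq:comb} at $\sigma_w$ is at most $\frac34\eps+2\ell\le\eps$. So \eqref{eq:weights} and \eqref{eq:comb} give
\[
F(\bar a,b_w)\ge0.247Q-\frac Q{24}-\frac Q{100}\ge0.195Q .
\]
Against $b_w$ we have $t\ge\frac34q-\ell$, which is the same as $C\ge3F-4\ell$. Hence $C(\bar a,b_w)\ge0.58Q$.

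Apply \eqref{eq:comb} to $\bar a\otimes b_w$. Both payoffs there are positive and the first bracket vanishes, so
\[
C(\bar a,\bar b)\ge0.58Q-\frac Q{24}>\frac Q2 .
\]
Conditions \eqref{eq:weights} and \eqref{eq:comb} are invariant under the mirror. The same argument at $w=\frac14$ therefore gives $F(\bar a,\bar b)>Q/2$. Adding the two bounds gives $q(\bar a,\bar b)>Q$, contradicting \eqref{eq:cap}.
\end{proof}

\subsection{The Impossibility Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Every $w\in[r,v]$ lies in $[r',v']$ for some job $(v',r')$ of surplus $\rho$. By efficiency and Lemma~\ref{lem:anchor}, $h(w,\eps^2s)\ge h(w,\rho)\ge1-\eps$. Apply Lemma~\ref{lem:main} with $Q=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $\eps=1/N$. For $0\le j\le N+1$, put $\rho_j=N^{4j}\le H/2$ and
\[
m_j=\inf\{h(w,\rho_j):\ \rho_j\le w\le H-\rho_j\}\in[0,1].
\]
The $N+1$ differences $m_{j+1}-m_j$ sum to at most $1$, so one of them is less than $\eps$. For that $j$, choose $\bar w\in[\rho_{j+1},H-\rho_{j+1}]$ such that
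\[
Q:=h(\bar w,\rho_{j+1})\le m_j+\eps .
\]
Take the job with midpoint $\bar w$ and surplus $s=N^2\rho_j\ge1$. Then $s/\eps^2=\rho_{j+1}$ and $\eps^2s=\rho_j$. Since $s/2\le\rho_{j+1}-\rho_j$, every $w\in[r,v]$ lies in $[\rho_j,H-\rho_j]$. Therefore $h(w,\rho_j)\ge m_j\ge Q-\eps$, and Lemma~\ref{lem:main} gives (b).

By Lemma~\ref{lem:anchor}, a voluntary no-regret outcome has $q(\sigma)\le h(\bar w,s)\le Q$, which is (a). The largest admissible $N$ is $(1+o(1))\ln H/(4\ln\ln H)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Put $Q=1$ in the setting of Theorem~\ref{thm:eff}. In both settings, voluntary no-regret outcomes have $F+C\le Qs$, and some no-regret outcome $\sigma^*$ gives one side at least $(Q-\alpha)s$.

(i) If $\sigma^*$ is voluntary, the other side gets at most $\alpha s$. If not, some side has a negative payoff.

(ii) We may assume that $\sigma$ is voluntary and $Q\ge\alpha$, since the claim is otherwise immediate. If $C(\sigma^*)\ge(Q-\alpha)s$, then $C(\sigma^*)-C(\sigma)\ge F(\sigma)-\alpha s$. Otherwise $F(\sigma^*)\ge(Q-\alpha)s\ge0$. Then $C(\sigma^*)\le\alpha s$ as in (i), so $C(\sigma)-C(\sigma^*)\ge C(\sigma)-\alpha s$.

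(iii) The symmetry maps $\sigma^*$ to a no-regret outcome with the payoffs exchanged. One of the two outcomes has $C\ge(1-\alpha)s$. The other has $F\ge(1-\alpha)s$, and hence $C\le\alpha s$.
\end{proof}

\section{Section 4 Proofs}

\subsection{Protocol Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:fee}]
Let $\mathcal S=\{0,\gamma,\dots,H\}$ be a grid of small spacing $\gamma\le\frac12$. Let $Z$ consist of a finite $\gamma$-dense subset of $[1,H]$ and an exit action $0$, for which we set $p(0)=0$. Note that $2\alpha\le p(z)\le1$ on $[1,H]$.

The firm chooses $(z,x)\in Z\times\mathcal S$, and the candidate chooses a limit $y\in\mathcal S$. With probability $\gamma$, a uniformly random wage in $\mathcal S$ is offered. Otherwise the firm pays $\alpha z$, and the wage $x$ is offered with probability $p(z)$. An offer leads to a hire if it is at least $y$. Implied constants below depend only on $\alpha$ and $H$.

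Let $y^\circ$ be the smallest grid wage that is at least $r$. It is weakly dominant for the candidate. Because of the random offer, it is strictly better, against every action of the firm, than any limit that rejects a grid wage above $r$ or accepts one below $r$. A no-regret outcome $\sigma$ therefore gives such limits probability zero, and
\[
C(\sigma)\ge C(\sigma_A,y^\circ)\ge(1-\gamma)\,\alpha\,\E z .
\]

Put $\phi(z)=p(z)s-\alpha z$. Hires occur only at wages of at least $r$, so $F(\sigma)\le\E\phi(z)+O(\gamma)$. The firm could instead choose $z\ge1$ within $\gamma$ of $s$ and offer $y^\circ+\gamma$. This wage is on the grid because $r\le H-1$, and it is accepted whenever it is delivered. Hence
\[
F(\sigma)\ge\phi(s)-O(\gamma),\qquad\text{and so}\qquad\E[\phi(s)-\phi(z)]=O(\gamma).
\]
On $[1,H]$ we have $\phi'(s)=0$ and $\phi''\le-\alpha/H^2$. Also $\phi(s)-\phi(0)\ge\alpha s$. Therefore $\phi(s)-\phi(z)\ge\alpha(z-s)^2/(2H^2)$ on $Z$, and $\E|z-s|=O(\sqrt\gamma)$. This gives $C(\sigma)\ge\alpha s-O(\sqrt\gamma)$.

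Finally, $F(\sigma)+C(\sigma)\le s(\E p(z)+\gamma)\le sp(s)+O(\sqrt\gamma)$, so both lower bounds are tight up to $O(\sqrt\gamma)$. The limit $y^\circ$ guarantees the candidate $0$, and exit guarantees the firm $-\gamma H$. Take $\gamma$ small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
\textbf{The lower bound.} Normalize the job and put $\ell=\rho/s$. Every no-regret outcome has $q=1$. Lemma~\ref{lem:dual} with $L=-q$ gives $\lambda,\mu,a^*,b^*$ with
\begin{equation}\label{eq:nonneg}
\lambda g_F(\sigma)+\mu g_C(\sigma)\ge0\qquad\text{for all }\sigma,
\end{equation}
and in fact the left side is at least $1-q(\sigma)$. If $\lambda=\mu=0$, then $q\equiv1$ and the game is constant-sum. In that case \eqref{eq:nonneg} holds with $\lambda=\mu=1$ and minimax strategies. So, applying the mirror if necessary, we may assume $\lambda\ge\mu$ and $\lambda>0$.

We claim that $C(a^*,b)\le\frac12$ for all $b$. If $\mu>0$, applying \eqref{eq:nonneg} to $a\otimes b^*$ and to $a^*\otimes b$ shows that $(a^*,b^*)$ is a Nash equilibrium. If $\mu=0$, then $a^*$ is weakly dominant, and it forms a Nash equilibrium with any best response. Every Nash equilibrium pays the candidate $\frac12$, which proves the claim.

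Let $w=1/\sqrt2$. By efficiency and Lemma~\ref{lem:anchor}, there is $\sigma_w$ that is $\ell$-anchored at $w$ with $q(\sigma_w)\ge1-\eps$. The claim gives $wq(a^*,b_w)\le\frac12+\ell$. By \eqref{eq:gC}, $g_C(\sigma_w)\le w\eps+2\ell$. This bound is nonnegative and $\mu\le\lambda$, so \eqref{eq:nonneg} and \eqref{eq:gF} give
\[
0\le(1-w)\Bigl(\frac{1/2+\ell}w-1+\eps\Bigr)+w\eps+4\ell\le\sqrt2-\frac32+\eps+5\ell .
\]

\textbf{The construction.} Take $H=1$. We may assume $\eps\le0.1$. Let $\mathcal S\subset(0,1)$ be a finite set that meets every subinterval of $[0,1]$ of length $\rho$. Define
\[
\pi(w)=\min\Bigl\{1,\frac{1/2-2\rho}w\Bigr\},\qquad f(w)=\begin{cases}\rho&\text{if }\pi(w)>1-\eps,\\0&\text{otherwise.}\end{cases}
\]
Each agent chooses from $\mathcal S\cup\{*\}$. The outcomes, with the firm's action first, are as follows.
\begin{itemize}
\item $(w,w)$: hire at wage $w$ with probability $1-\eps$.
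\item $(w,w')$ with $w\ne w'$: no hire and no payment.
\item $(*,w)$: hire at wage $w$ with probability $\pi(w)$, and the firm pays a fee $f(w)$.
\item $(w,*)$: hire at wage $w$ with probability $\pi(1-w)$, and the candidate pays a fee $f(1-w)$.
\item $(*,*)$: hire at wage $\frac12$ for sure.
\end{itemize}
At a job of surplus $\rho$ and for $w\in\mathcal S\cap[r,v]$, the pair $(w,w)$ is a voluntary Nash equilibrium. Indeed, a deviation to $*$ either does not raise the hiring probability or costs the whole surplus in fees. So the protocol is $(\eps,\rho)$-efficient.

Now consider the job $(1,0)$. Put $k(w)=(1-w)\pi(w)-f(w)$, so that $F(*,w)=k(w)$ and $C(w,*)=k(1-w)$. For small $\rho$ we have $k>0$ on $(0,1)$, because the fee is charged only when $w<0.56$. Uniformly for $w\ge\frac12$,
\[
k(w)+k(1-w)=\frac{1-w}{2w}+w-O(\rho)\ge\sqrt2-\frac12-O(\rho)>1-\eps,
\]
and the left side is symmetric about $\frac12$. Also $C(*,w)<\frac12$ and $F(w,*)<\frac12$.

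It follows that $F(*,b)+C(a,*)>F(a,b)+C(a,b)$ for every pair $(a,b)\ne(*,*)$. In a no-regret outcome the reverse weak inequality holds in expectation. Hence the only no-regret outcome is $(*,*)$.
\end{proof}

\subsection{Learning Proofs}

\begin{proof}[Proof of Example~\ref{ex:alt}]
Offers and limits affect payoffs in separate events, so their regrets add. Changing a limit gains nothing against the opponent's own offers, which are all accepted and all profitable. It gains at most $\gamma/2$ against the random offers.

When its own offer is used, the firm earns $1-w-2\gamma$ on average, while a fixed offer earns at most $\max\{1-w-4\gamma,(1-w)/2\}$. The candidate earns $w+2\gamma$, while a fixed offer earns at most $\max\{w,(w+4\gamma)/2\}$. For $4\gamma\le w\le1-8\gamma$, each agent is ahead by at least $2\gamma$ in an event of probability $(1-\gamma)/2$. Its regret is thus at most $\gamma/2-\gamma(1-\gamma)\le0$.

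The candidate's payoff lies between $(1-\gamma)(w+2\gamma)$ and that amount plus $\gamma$, so it is within $3\gamma$ of $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ftrl}]
The two payoffs sum to at most $s$. By symmetry, it suffices to show that the firm's average payoff is at least $s/2-2\gamma-3\eta/\gamma^3$.

Let the firm use the largest grid limit that is at most $v$, and any offer that is at most $v$. It can then lose only when its own offer is replaced, so it earns at least $-\gamma/2$. If $s\le2\gamma$, this and the bound on external regret prove the claim.

Suppose $s>2\gamma$. Let $y^\circ$ be the smallest grid wage that is at least $r$, and let $x^\circ=y^\circ+\gamma<r+2\gamma$. Let $\beta_n$ be the probability that the candidate's limit exceeds $x^\circ$ in period $n$, and let $\beta$ be the average of the $\beta_n$.

Consider the map that keeps the candidate's offer and changes the limit to $y^\circ$. It never lowers the candidate's payoff. When the limit exceeds $x^\circ$, it gains at least
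\[
\frac\gamma2\cdot\frac1{D+1}\cdot\gamma\ \ge\ \frac{\gamma^3}4
\]
against every action of the firm, because the random offer may equal $x^\circ$.

If the candidate satisfies (a), this gives $\beta\le4\eta/\gamma^3$. If the candidate satisfies (b), its strategy in period $n\ge2$ has cumulative past payoff within $R/M$ of the maximum. Applying the map to that strategy shows that $\beta_n(n-1)\gamma^3/4\le R/M$. Summing over $n$,
\[
T\beta\le1+\frac{4R(1+\ln T)}{M\gamma^3}\le\frac{4\eta T}{\gamma^3}.
\]

In both cases $\beta\le4\eta/\gamma^3$. The fixed action with offer $x^\circ$ and the limit chosen above earns the firm on average at least
\[
\frac{1-\gamma}2(1-\beta)(s-2\gamma)-\frac\gamma2\ \ge\ \frac s2-2\gamma-\frac\beta2 .
\]
The firm's average external regret is at most $\eta\le\eta/\gamma^3$, which completes the proof.
\end{proof}

\end{document}
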